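# ROW SUFFICIENT BOX LINEAR COMPLEMENTARITY PROBLEMS WITH INTEGER DATA: A RANDOMIZED SCHEME SUBEXPONENTIAL IN THE BOX RANK

Claude

*Autonomous unpublished manuscript*

### Abstract

Wang gave a principal pivoting scheme for box linear complementarity problems (BLCPs) with row sufficient matrices and proved it finite under a nondegeneracy assumption. This paper presents a randomized scheme that processes every such problem with integer data, degenerate or not, in expected time $n^{O(1)}(k\beta)^{O(\sqrt k)}$. Here $n$ is the order, and $\beta$ bounds the bit length of $n$ and of each datum. The box rank $k\le 2n$ is the rank of the matrix plus the number of nonbasic variables with two distinct finite bounds. The scheme uses bisection and linear feasibility tests. Neither column sufficiency nor positive semi-definiteness is required.

**Keywords** Box linear complementarity problem, Row sufficient, Rank, Randomized algorithm

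**2020 MR Subject Classification** 90C33, 68W20, 68Q25

## §1. Introduction

Wang [18] showed that BLCPs with row sufficient matrices can be processed by principal pivoting with one artificial variable. (A square matrix $M$ is *row sufficient* if the inequalities $u_i(M^\top u)_i\le0$ for all $i$ force all these products to vanish, and *sufficient* if $M$ and $M^\top$ are both row sufficient.) This extended work of Judice and Pires [9] on $P$-matrices and of Cottle [3] on ordinary linear complementarity problems (LCPs). Wang's theorem asserts finiteness under nondegeneracy, which perturbation can secure, but gives no bound on the running time.

To our knowledge, the published general bounds are exponential even for LCPs with $P$-matrices. Up to polynomial factors they are $1.61^n$ for deterministic methods [17] and $2^{n/2}$ for randomized ones [6]; see also [1]. Interior point methods are polynomial in the input length and the handicap of the matrix [12]. The handicap, however, can be exponential (see [5]) and is finite only for sufficient matrices. The subexponential analyses of Kalai [10] and of Matoušek, Sharir and Welzl [13], and their refinement [8], rest on acyclicity, which already fails for $P$-matrices [16]. This paper obtains a bound of their type for all row sufficient matrices, with a rank in the place of the dimension.

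Following [18], a BLCP asks for $x,y\in R^n$ such that
$$
\begin{cases}
w=Mz+q,\quad a\le x\le b,\\
y_i>c_i\Longrightarrow x_i=a_i\ (\ne-\infty),\\
y_i<c_i\Longrightarrow x_i=b_i\ (\ne+\infty),
\end{cases}
$$
where $a\le b$ and each pair $(w_i,z_i)$ is either $(y_i,x_i)$ or $(x_i,y_i)$. The $z_i$ are the nonbasic variables. Let $n_2$ be the number of indices with $z_i=x_i$ and $-\infty<a_i<b_i<+\infty$. We call
$$
k=\max\{1,\ \operatorname{rank}M+n_2\}
$$
the *box rank*. Our result is the following.

**Theorem 1.1.** *Let $M$ be row sufficient and let all finite data be integers. Let $\beta\ge2$ be such that $n$ and the absolute values of these data are less than $2^\beta$. Then a randomized algorithm, whose answer is always correct, finds a solution of the BLCP or shows that there is none within an expected number of bit operations that is*

(i) $n^{O(1)}(k\beta)^{O(\sqrt k)}$;

(ii) $(n\beta)^{O(1)}\exp\big(O(\sqrt{n\log(n\beta)})\big)$, *for a variant of the algorithm.*

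*The implied constants are absolute.*

For an LCP with a nonzero matrix, $k$ is the rank. For the quadratic programs considered in [18] with $H=0$, $k$ is at most three times the number of nonbasic $x$-variables, however many two-sided linear constraints are present. Rational data can be made integral by rescaling. Unlike Wang's scheme, ours is not a pure pivoting method and does not apply to arbitrary real data.

The recursion on a random index is borrowed from [10, 13, 15]. The sampling in §3 is Clarkson's [2], and its use without acyclicity goes back to [7]. Sampling reduces the order only to $O(k^2)$, so (i) does not follow from (ii) in that way. Both bounds come from two further facts. Of any two paths leading to the solution, at least one keeps the other's driving variable positive (Lemma 2.5). Moreover, a variable that does not stay positive can be exposed by bisection (Lemma 2.4).

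We need three preliminary properties. Write LCP$(A,r)$ for the problem
$$
\omega=A\zeta+r,\qquad \omega,\zeta\ge0,\qquad \omega^\top\zeta=0,
$$
and call it *feasible* if its linear constraints can be satisfied. Feasibility can be tested, and a feasible point found, in polynomial time [11].

**Property 1.1** (Cottle, Pang and Venkateswaran [4]). *A feasible LCP with a row sufficient matrix has a solution.*

**Property 1.2.** *Let $M$ be row sufficient. Divide the columns of a matrix $E$ into $n$ blocks, possibly empty, and suppose that each column of block $i$ is $0$ or $\pm e_i$. Let $S$ be skew-symmetric and block diagonal with these blocks. Then $A=E^\top ME+S$ is row sufficient.*

**Proof.** The sum of $u_l(A^\top u)_l$ over block $i$ is $(Eu)_i(M^\top Eu)_i$. If all terms are nonpositive, these sums vanish by the row sufficiency of $M$. Hence every term vanishes. ∎

This reduces a BLCP to an LCP. For each $i$, introduce at most two complementary pairs $(\omega',\zeta')$ and $(\omega'',\zeta'')$ as follows.

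- If $z_i=y_i$, put $y_i=c_i+\zeta'-\zeta''$, $\omega'=x_i-a_i$ and $\omega''=b_i-x_i$. Omit any pair whose bound is infinite.
- If $z_i=x_i$ and both bounds are infinite, put $x_i=\zeta'-\zeta''$, $\omega'=y_i-c_i$ and $\omega''=c_i-y_i$.
- If $z_i=x_i$ and only $a_i$ is finite, put $x_i=a_i+\zeta'$ and $\omega'=y_i-c_i$. If only $b_i$ is finite, put $x_i=b_i-\zeta'$ and $\omega'=c_i-y_i$.
- If $z_i=x_i$ and $a_i<b_i$ are finite, put $x_i=a_i+\zeta'$, $\omega'=y_i-c_i+\zeta''$ and $\omega''=b_i-a_i-\zeta'$.
- If $z_i=x_i$ and $a_i=b_i$, substitute $x_i=a_i$.

In each case $(x_i,y_i)$ meets the requirements of the BLCP exactly when the new pairs can be chosen nonnegative and complementary. The resulting matrix has the form in Property 1.2, and only the fourth case contributes to $S$. We thus obtain an equivalent row sufficient LCP$(A,r)$ of order $\nu$, with integer entries of $O(\beta)$ bits, such that
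$$
\nu\le2n,\qquad \operatorname{rank}A\le \rho:=2k. \tag{1.1}
$$
We assume $\nu\ge1$, since otherwise there is nothing to solve.

Call $r$ *generic* if it is not in the span of fewer than $\nu$ columns of $[I,-A]$. A solution for a generic $r$ has exactly $\nu$ positive variables, and their columns form a basis. Call a basis $B$ *lexicographically feasible* if the first nonzero entry in each row of $B^{-1}[r,I]$ is positive. Put
$$
\Delta=\big(2\nu\max\{1,\max_{i,l}|A_{il}|\}\big)^{2\nu}.
$$
This bounds every minor of the coefficient matrix of the linear forms $(\omega-A\zeta)_i$, $\omega_i$, $\zeta_i$ and $\omega_i+\zeta_i$. The last property is the classical perturbation (see [14]).

**Property 1.3.** *Let $A,r$ be integral, $\eta=1/(\Delta+1)$ and $\hat r=r+(\eta,\eta^2,\dots,\eta^\nu)^\top$. Then $\hat r$ is generic. For every index set $J$, a basis of $[I,-A_{JJ}]$ is feasible for $\hat r_J$ if and only if it is lexicographically feasible for $r_J$.*

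**Proof.** Let $f\ne0$ be an integer vector with $\|f\|_\infty\le\Delta$. Since $\Delta\sum_{l=1}^\nu\eta^l<1$, the number $f^\top\hat r$ has the sign of the first nonzero member of $(f^\top r,f_1,\dots,f_\nu)$. Apply this to the cofactor normals of the hyperplanes spanned by columns. Then apply it to the rows of the adjugates of the bases, extended by zeros. ∎

## §2. The Scheme

Throughout this section $A$ is an integral row sufficient matrix of order $\nu$ and rank at most $\rho$, where $\rho\ge1$. The vector $r$ is integral and generic. A *point* is a pair $(\omega,\zeta)$ with $\omega=A\zeta+r$.

In a *face* $F$, each index $i$ is either *free* or *locked* by one of the equations
$$
\text{(Z)}\ \ \zeta_i=0,\qquad \text{(W)}\ \ \omega_i=0,\qquad \text{(T)}\ \ \omega_i+\zeta_i=t_i .
$$
The variables of a locked index have no sign constraints. The face is *feasible* if some point satisfies the locks and has $\omega_i,\zeta_i\ge0$ for all free $i$. Such a point is a *solution* of $F$ if also $\omega_i\zeta_i=0$ for all free $i$.

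We write $F[j:Z]$, $F[j:W]$ and $F[j:t]$ for the faces obtained by locking a free index $j$, the last with $t_j=t$. Likewise, $F[K:W]$ locks every index of a set $K$.

**Lemma 2.1.** *Two points $(\omega,\zeta)$ and $(\omega',\zeta')$ coincide if each index $i$ satisfies one of the following:*

(a) $\omega_i-\omega_i'=-\theta_i(\zeta_i-\zeta_i')$ *for some* $\theta_i>0$;

(b) $\zeta_i=\zeta_i'=0$;

(c) $\omega_i=\omega_i'=0$.

**Proof.** Let $A_i$ denote column $i$ of $A$. Put $v_i=\theta_ie_i+A_i$, $v_i=e_i$ or $v_i=A_i$ in the three respective cases. If the points differ, then $\omega-\omega'=A(\zeta-\zeta')$ is a nontrivial linear relation among $v_1,\dots,v_\nu$. Hence some $u\ne0$ is orthogonal to all of them.

The product $u_i(A^\top u)_i$ is $-\theta_iu_i^2$ in case (a) and is zero otherwise. By row sufficiency, $u$ is orthogonal to both $e_i$ and $A_i$ in case (a). Consequently every column with a nonzero coefficient in
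$$
r=\sum_i\omega_ie_i-\sum_i\zeta_iA_i
$$
is orthogonal to $u$. This contradicts genericity. ∎

One of (a)–(c) holds at $i$ whenever both points obey the same lock at $i$, or both are nonnegative and complementary at $i$. In applying the lemma we therefore check only the remaining indices.

**Lemma 2.2.** *A feasible face $F$ has exactly one solution $X(F)$, and has at most $\rho$ locks of type* (W). *Moreover, $X(F)$ is the only point that obeys the locks and vanishes in every free variable in which $X(F)$ vanishes.*

**Proof.** Delete the Z-locked indices. For every other locked index, split $\zeta_i$ into two nonnegative parts and write its lock as two inequalities. This gives a feasible LCP with a matrix $E^\top(A+D)E$. Here $E$ is as in Property 1.2, and $D$ is diagonal with ones at the T-locks and zeros elsewhere.

The matrix $A+D$ is row sufficient. Indeed, if $u_i(A^\top u)_i+D_{ii}u_i^2\le0$ for all $i$, then all the first summands vanish, and hence so do the second. Properties 1.1 and 1.2 now give a solution, and Lemma 2.1 gives uniqueness.

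Suppose the columns $A_i$ of the W-locks were dependent. Adding a dependence vector to $\zeta$ would give a second solution. So there are at most $\rho$ such columns.

Finally, if another point $Y$ satisfied the stated equations, then $X(F)+\varepsilon(Y-X(F))$ would be a second solution for small $\varepsilon>0$. ∎

Put
$$
Q=4\Delta^2,\qquad R_s=(2\nu\Delta)^s\|r\|_\infty .
$$
A face with $s$ T-locks is *admissible* if its values $t_i$ are integer multiples of $Q^{-s}$ with $|t_i|\le R_s$. By Lemma 2.2 and Cramer's rule, the solution of a feasible admissible face satisfies
$$
\|X(F)\|_\infty\le R_{s+1}. \tag{2.1}
$$

The procedure SOLVE$(F)$ takes a feasible admissible face with $m$ free indices and $s$ T-locks. It uses an integer threshold $g\ge1$, which is specified in Theorem 2.2.

**Step 0 (The Initial Step).** If $m=0$, solve the linear system formed by $\omega=A\zeta+r$ and the locks, and return its solution.

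**Step 1 (The Random Step).** Choose a free index $j$ uniformly at random. If $F[j:Z]$ is infeasible, go to Step 3. Otherwise compute $P=\mathrm{SOLVE}(F[j:Z])$. If $\omega_j(P)\ge0$, return $P$. If not, set
$$
t_0=\omega_j(P),\qquad K=\{i\ne j:\ i\text{ is free and }\zeta_i(P)>0\}.
$$

**Step 2 (The Major Step).** While $|K|\ge g$, perform the following two substeps.

**2.1.** If $F[j:W][K:W]$ is feasible, apply SOLVE to it. If the result is a solution of $F$, return it.

**2.2.** Call $t$ *good* if $F[j:t][K:W]$ is feasible and its solution has $\omega_j<0$ and $\zeta_i>0$ for all $i\in K$. Otherwise call $t$ *bad*. This is decided by a feasibility test and at most one call of SOLVE.

Consider the increasing list consisting of $t_0$ and the integer multiples of $Q^{-s-1}$ in $(t_0,R_{s+1}]$. Its first member is good, with solution $P$, and its last is bad, as shown below. Neither is tested. By bisection, find consecutive members $t'<t''$ with $t'$ good and $t''$ bad. Delete from $K$ the index whose $\zeta_i$ is smallest in the solution belonging to $t'$, taking the least index in a tie.

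**Step 3 (The Final Step).** Return $\mathrm{SOLVE}(F[j:W])$.

**Remark 2.1.** The good values need not form an interval. Bisection only has to keep a good left end and a bad right end. Substep 2.2 is executed at most $\nu$ times, so Step 2 makes at most
$$
\Lambda=\nu\Big(1+\big\lceil\log_2(2R_\nu Q^\nu+2)\big\rceil\Big)
$$
direct calls. This number is polynomial in the length of $(A,r)$. By (2.1), all the faces called are admissible.

To analyze the scheme, fix $F$ and put $X=X(F)$. Call a free index $j$ *blocking* if $F[j:Z]$ is feasible and its solution $P$ has $\omega_j(P)<0$. In that case $\zeta_j(X)>0$, since otherwise $X$ would solve $F[j:Z]$ and equal $P$.

For a blocking $j$, put $t_0=\omega_j(P)$ and $t_1=\zeta_j(X)$. For every $t\in[t_0,t_1]$, a convex combination of $P$ and $X$ shows that $F[j:t]$ is feasible. We may therefore define a path from $P$ to $X$ by
$$
\pi_j(t)=X(F[j:t]),\qquad t_0\le t\le t_1 .
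$$
Let $C_j$ be the set of free indices $i\ne j$ such that $\zeta_i>0$ along the whole of $\pi_j$.

**Lemma 2.3.** *The path $\pi_j$ is continuous and piecewise affine. For $t_0\le t<t_1$ it has $\omega_j<0$ and $\zeta_j\ge0$. For $t\ge t_1$, no solution of $F[j:t]$ has $\omega_j<0$.*

**Proof.** The graph of $\pi_j$ is a finite union of closed polyhedra, one for each choice of a vanishing variable in every free pair of $F[j:t]$. Each projects injectively into $[t_0,t_1]$, so each nonempty one is a point or a closed segment. This proves the first assertion.

Let $Y$ solve $F[j:t]$, where $t\ge t_0$. Each of the following situations contradicts Lemma 2.1, because it gives two distinct points satisfying its hypothesis.

- If $t<t_1$ and $\omega_j(Y)\ge0$, then $\zeta_j(Y)<t_1$. Thus $Y$ and $X$ satisfy (a) or (c) at $j$.
- If $\zeta_j(Y)<0$, then $\omega_j(Y)>t_0$. Thus $Y$ and $P$ satisfy (a) at $j$.
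- If $t\ge t_1$ and $\omega_j(Y)<0$, then $\zeta_j(Y)>t_1$. Thus $Y$ and $X$ satisfy (a) at $j$. ∎

A point with $\zeta_i>0$ for all $i\in K$ solves $F[j:t]$ exactly when it solves $F[j:t][K:W]$. Hence, for $t\ge t_0$,
$$
t\text{ is good}\iff t<t_1\ \text{ and }\ \zeta_i(\pi_j(t))>0\ \text{ for all }i\in K. \tag{2.2}
$$
The solution belonging to a good $t$ is $\pi_j(t)$. In particular $t_0$ is good, and $R_{s+1}\ge t_1$ is bad.

**Lemma 2.4.** *If the recursive calls return the solutions of their faces, then Substep 2.2 never deletes an element of $C_j$.*

**Proof.** Since Substep 2.1 did not return, some $i\in K$ has $\zeta_i(X)=0$. Otherwise $X$ would have been the solution computed there. So there is a least $\sigma\in(t',t_1]$ at which some $\zeta_i$ with $i\in K$ vanishes on $\pi_j$. By (2.2), $\sigma\le t''$.

Consider an open interval on which $\pi_j$ is affine. Each free variable of $F[j:t]$ is nonnegative and affine there, so it is either always zero or always positive. Let $\Sigma$ be the system consisting of $\omega=A\zeta+r$, the locks of $F$, and the equations setting these vanishing variables to zero.

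By Lemma 2.2, $\Sigma$ together with $\omega_j+\zeta_j=t$ has $\pi_j(t)$ as its only solution. Thus $\Sigma$ defines a line, and Cramer's rule gives $\|d\pi_j/dt\|_\infty\le\Delta$. As this holds on every piece,
$$
\|\pi_j(t')-\pi_j(\sigma)\|_\infty\le\Delta Q^{-s-1}=\frac{Q^{-s}}{4\Delta}. \tag{2.3}
$$

Now take such an interval with right end $\sigma$. Some $\zeta_i$ with $i\in K$ is positive just before $\sigma$ and zero at $\sigma$. Therefore $\pi_j(\sigma)$ is the only solution of $\Sigma$ together with $\zeta_i=0$. The right-hand sides of this system are integer multiples of $Q^{-s}$. So every nonzero coordinate of $\pi_j(\sigma)$ has absolute value at least $Q^{-s}/\Delta$.

By (2.3), the indices of $K$ whose $\zeta_i$ vanishes at $\sigma$ have $\zeta_i\le Q^{-s}/(4\Delta)$ at $t'$. All other indices of $K$ have $\zeta_i\ge3Q^{-s}/(4\Delta)$ at $t'$. The deleted index is therefore of the first kind, and is not in $C_j$. ∎

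**Theorem 2.1.** *For every feasible admissible face $F$ and all random choices, SOLVE$(F)$ is finite and returns $X(F)$.*

**Proof.** We use induction on $m$. Step 0 is justified by Lemma 2.2. By Remark 2.1 there are finitely many direct calls, and each has fewer free indices. The faces called in Steps 1 and 2 have been tested for feasibility, and these steps return only solutions of $F$.

If Step 3 is reached, then either $F[j:Z]$ is infeasible or $j$ is blocking. In both cases $\zeta_j(X)>0$, so $\omega_j(X)=0$. Hence $F[j:W]$ is feasible and its unique solution is $X$. ∎

The next lemma takes the place of acyclicity.

**Lemma 2.5.** *If $i$ and $j$ are distinct blocking indices, then $i\in C_j$ or $j\in C_i$. Consequently at most $2g-1$ blocking indices $j$ have $|C_j|<g$.*

**Proof.** Otherwise there are a point $Y$ on $\pi_j$ with $\zeta_i(Y)=0$ and a point $Y'$ on $\pi_i$ with $\zeta_j(Y')=0$. Neither is $X$, because $\zeta_i(X)$ and $\zeta_j(X)$ are positive. Lemma 2.3 gives
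$$
\omega_j(Y)<0\le\omega_j(Y'),\qquad \zeta_j(Y)\ge0=\zeta_j(Y').
$$
Thus (a) or (b) of Lemma 2.1 holds at $j$, and symmetrically at $i$. That lemma yields $Y=Y'$, contradicting the first displayed inequality.

Suppose that $h\ge1$ blocking indices have $|C_j|\le g-1$. Every pair of them contributes at least one to the sum of their $|C_j|$. So $h(h-1)/2\le h(g-1)$, that is, $h\le2g-1$. ∎

**Theorem 2.2.** *Let $\Theta=2\nu\Lambda$. The expected total number of calls in SOLVE$(F)$ is at most*

(i) $2(\nu+1)^{2g}\,\Theta^{\rho/g}$, *if a fixed threshold $g$ is used throughout;*

(ii) $\exp(10\sqrt{\nu\ln\Theta})$, *if a call with $m$ free indices uses* $g=\lceil\sqrt{m\ln\Theta}\,\rceil$.

**Proof.** Let $m\ge1$. If $j$ is blocking, then $C_j\subseteq K$ initially, and Lemma 2.4 preserves this inclusion. So a blocking $j$ leads to Step 3 only if $|C_j|<g$. The sets $C_j$ are determined by $F$ before $j$ is drawn. The direct calls can therefore be classified as follows.

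- There is one call with $m-1$ free indices. It is made in Step 1, or in Step 3 if $F[j:Z]$ is infeasible.
- There are at most $\Lambda$ calls in Step 2. Each has at least $g$ additional W-locks and at most $m-1-g$ free indices.
- There is one further call with $m-1$ free indices with probability at most $(2g-1)/m$, by Lemma 2.5.

(i) Let $F$ have $d$ W-locks, and put $\gamma=\lfloor(\rho-d)/g\rfloor$. By Lemma 2.2, $\gamma\ge0$, and Step 2 makes no call when $\gamma=0$. Put $U(m)=2\binom{m+2g}{2g}$. We prove the bound $U(m)\Theta^\gamma$ by induction on $m$.

The case $m=0$ is clear. For $m\ge1$, the expectation is at most
$$
1+U(m-1)\Theta^\gamma\Big(1+\frac{\Lambda}{\Theta}+\frac{2g-1}{m}\Big).
$$
Since $\Lambda/\Theta\le1/(2m)$ and $U(m-1)\ge2m$, this is at most
$$
U(m-1)\Theta^\gamma\Big(1+\frac{2g}{m}\Big)=U(m)\Theta^\gamma .
$$
Finally, $U(m)\le2(\nu+1)^{2g}$.

(ii) Put $\ell=\ln\Theta\ge1$ and $V(m)=\exp(10\sqrt{m\ell})$. We prove the bound $V(m)$ by induction, starting from $V(0)=1$. For $m\ge1$, let $\delta=\sqrt{\ell/m}$. Then
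$$
1\le\delta V(m-1),\qquad \frac{2g-1}{m}\le3\delta .
$$
Step 2 makes calls only if $g\le m-1$, and then
$$
\Lambda\,\frac{V(m-1-g)}{V(m-1)}\le\Lambda e^{-5g\delta}\le\Lambda e^{-5\ell}\le\frac1{2\nu}\le\delta .
$$
The expectation is therefore at most $(1+5\delta)V(m-1)\le V(m)$. ∎

**Remark 2.2.** Let $L$ be the bit length of $(A,r)$. Admissible faces have length polynomial in $L$. Apart from its recursive calls, a call thus needs $L^{O(1)}$ expected bit operations, including its feasibility tests. Taking $g=\lceil\sqrt\rho\,\rceil$ and all indices free, we solve a feasible LCP$(A,r)$ with generic $r$ in expected time $L^{O(\sqrt\rho)}$.

## §3. The Sampling Procedure

It remains to remove genericity, and to make the dependence on the order polynomial with an absolute exponent.

**Proof of Theorem 1.1.** Form the problem LCP$(A,r)$ of (1.1) and test its feasibility. If it is infeasible, the BLCP has no solution.

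Otherwise LCP$(A,\hat r)$ is also feasible, since $\hat r\ge r$. By Property 1.3, the basis of its solution is feasible for $r$, and so yields a solution of the BLCP. Multiplying $\hat r$ by $\eta^{-\nu}$ makes it integral and only rescales the solutions. Hence §2 applies, and Theorem 2.2(ii) with Remark 2.2 proves assertion (ii).

For assertion (i), find $\zeta^0\ge0$ with $A\zeta^0+r\ge0$ whose support $J_0$ has at most $\rho$ elements. It is obtained from any feasible point by the usual Carathéodory reduction, which keeps $A\zeta^0$ unchanged.

For $J\supseteq J_0$, consider the face of LCP$(A,\hat r)$ in which $J$ is free and all other indices are Z-locked. This face is feasible. Denote its solution by $X_J$, and put
$$
V_J=\{i\notin J:\ \omega_i(X_J)<0\}.
$$
Let $X^*$ be the solution of LCP$(A,\hat r)$. We record three facts.

1. Each $X_J$, including $X^*$, has at most $\rho$ positive components $\zeta_i$, because their columns are independent.
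2. If $V_J$ is empty, then $X_J=X^*$. Otherwise $V_J$ contains an index with $\zeta_i(X^*)>0$. Indeed, if it contained none, (b) of Lemma 2.1 would hold on $V_J$. That lemma would give $X_J=X^*$, which is impossible.
3. If $i\in V_J$, then $\zeta_i(X_{J\cup\{i\}})>0$. Otherwise $X_{J\cup\{i\}}$ would equal $X_J$ by uniqueness, although its $\omega_i$ is nonnegative.

We now apply Clarkson's reweighting [2]. Give each index weight $1$ and repeat the following round.

> Draw $6\rho^2$ indices independently, with probabilities proportional to their weights. Let $J$ consist of these indices and $J_0$, and compute $X_J$. If $V_J$ is empty, stop. Otherwise, if $V_J$ carries at most a fraction $1/(3\rho)$ of the total weight, double the weights on $V_J$.

*The number of rounds.* Imagine one extra draw in a round. By fact 3, if it falls in $V_J$, its index occurs only once among the draws and has positive $\zeta$ in the solution for the enlarged set. By fact 1, at most $\rho$ of the $6\rho^2+1$ positions have this property. By symmetry, the expected fraction of weight on $V_J$ is at most $\rho/(6\rho^2+1)$. Markov's inequality shows that each round stops or doubles with probability at least $1/2$.

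After $p\ge1$ doublings, facts 1 and 2 give an index of weight at least $2^{p/\rho}$. The total weight is at most $\nu e^{p/(3\rho)}$. Hence $p\le3\rho\ln\nu$, and the expected number of rounds is at most $2(3\rho\ln\nu+1)$.

*The cost of a round.* The problem LCP$(A_{JJ},r_J)$ is feasible and row sufficient. Its order is at most $6\rho^2+\rho$, its rank is at most $\rho$, and its entries have $O(\beta)$ bits. Perturb it by Property 1.3 using its own value of $\Delta$, and clear denominators. The resulting instance has length $(\rho\beta)^{O(1)}$. By Remark 2.2, it is solved in expected time $(\rho\beta)^{O(\sqrt\rho)}$.

The complementary basis so found is lexicographically feasible for $r_J$. By Property 1.3 for the full problem, it is feasible for $\hat r_J$. One linear solve therefore gives $X_J$. This and the remaining work of the round take $(n\beta)^{O(1)}$ expected bit operations.

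Since $\rho=2k$ and $\nu\le2n$, assertion (i) follows. ∎

### References

[1] Batziou, E., Fearnley, J., Hollender, A. & Savani, R., Finding the sink takes more time: an almost cubic lower bound for finding the sink of a USO, arXiv:2612.31706, 2026.

[2] Clarkson, K. L., Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, **42** (1995), 488–499.

[3] Cottle, R. W., The principal pivoting method revisited, *Math. Programming*, **48** (1990).

[4] Cottle, R. W., Pang, J. S. & Venkateswaran, V., Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.*, **114/115** (1989), 231–249.

[5] E.-Nagy, M. & Végh, L. A., Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[6] Fearnley, J., Gordon, S., Mehta, R. & Savani, R., Unique end of potential line, *J. Comput. System Sci.*, **114** (2020), 1–35.

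[7] Gärtner, B., Matoušek, J., Rüst, L. & Škovroň, P., Violator spaces: structure and algorithms, *Discrete Appl. Math.*, **156** (2008), 2124–2141.

[8] Hansen, T. D. & Zwick, U., An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube, arXiv:2610.22546, 2026.

[9] Judice, J. J. & Pires, F. M., Basic-set algorithm for a generalized linear complementarity problem, *JOTA*, **74** (1992), 391–411.

[10] Kalai, G., A subexponential randomized simplex algorithm, *Proc. 24th STOC*, 1992, 475–482.

[11] Khachiyan, L. G., A polynomial algorithm in linear programming, *Soviet Math. Dokl.*, **20** (1979), 191–194.

[12] Kojima, M., Megiddo, N., Noma, T. & Yoshise, A., *A unified approach to interior point algorithms for linear complementarity problems*, LNCS 538, Springer, 1991.

[13] Matoušek, J., Sharir, M. & Welzl, E., A subexponential bound for linear programming, *Algorithmica*, **16** (1996), 498–516.

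[14] Murty, K. G., *Linear complementarity, linear and nonlinear programming*, Heldermann, Berlin, 1988.

[15] Seidel, R., Small-dimensional linear programming and convex hulls made easy, *Discrete Comput. Geom.*, **6** (1991), 423–434.

[16] Stickney, A. & Watson, L., Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.*, **3** (1978), 322–333.

[17] Szabó, T. & Welzl, E., Unique sink orientations of cubes, *Proc. 42nd FOCS*, 2001, 547–555.

[18] Wang, Z. M., A new principal pivoting scheme for box linear complementarity problems, *Chinese Ann. Math. Ser. B*.
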